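# Hölder metric subregularity and curve selection outside a flat set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-dimensional inclusions $g(t,x)\in F(x)$, where $g$ is smooth and $F$ has a closed semialgebraic graph. We show that a Hölder error bound, with no rank condition, produces smooth mappings which solve the inclusion outside a small set of parameters. For $C^\infty$ data, every formal solution along which the error bound holds is the Taylor series of a $C^\infty$ mapping which is an exact solution outside a flat set, that is, a set whose measure vanishes to infinite order at the reference point. This yields a curve selection lemma for non-analytic systems. In particular, for $C^\infty$ data, every tangent direction in which the system is Hölder metrically subregular is the initial velocity of a $C^1$ arc that is feasible outside a flat set of times. The exceptional set is optimal. For convex $F$ and orders above $1/2$ there are entirely feasible Lipschitz arcs, whereas at order $1/2$ there may be no nonconstant feasible arc, and flatness cannot be improved. Feasible arcs can be missing even under Hölder metric regularity.

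**Mathematics Subject Classification:** 49J53, 90C31, 58C15, 14P10.

**Key words:** Error bound, Generalized equation, Directional Hölder metric subregularity, Implicit function, Formal solution, Curve selection, Tangent cone.

## 1 Introduction

Systems of equations, inequalities and conic constraints depending on a parameter $t\in\mathbb R^p$ can be written as a generalized equation:

$$\text{Find } x\in\mathbb R^n \text{ such that } g(t,x)\in F(x). \tag{1}$$

Throughout the paper, $g:\mathbb R^p\times\mathbb R^n\to\mathbb R^m$ is a smooth mapping and $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is a multifunction with a **closed semialgebraic graph**. For example, $F$ may be constantly equal to $\{0\}$, to a polyhedron, to a second-order cone or to the cone of positive semidefinite matrices. The mapping $g$ is not supposed to be analytic or semialgebraic. We denote by $S(t)$ the solution set of (1).

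For a nondegenerate equation, the implicit function theorem provides an estimate of the distance to $S(t)$, together with solutions depending smoothly on $t$. For degenerate systems, variational analysis keeps the estimate, in the form of a Hölder error bound

$$d(x,S(t))\le\tau\,[d(g(t,x),F(x))]^\gamma, \tag{2}$$

where $\tau>0$ and $\gamma\in(0,1]$. Many sufficient conditions for such estimates are known (see, e.g., [7, 9, 13, 15]). We ask whether the estimate itself gives back smooth solutions.

The question is already present without parameters. In that case we write

$$G(x):=g(x)-F(x),\qquad M:=G^{-1}(0),$$

and use the following notion of Ngai, Tron and Tinh, which extends that of Gfrerer [8].

**Definition 1** ([15]) *The multifunction $G$ is metrically $\gamma$-subregular at $(\bar x,0)\in\operatorname{gph}G$ in direction $u$ if there are $\tau,\delta>0$ such that*

$$d(x,M)\le\tau\,[d(0,G(x))]^\gamma\quad\text{for all }x\in B(\bar x,\delta)\cap(\bar x+\operatorname{cone}B(u,\delta)). \tag{3}$$

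*For $u=0$ the direction is not mentioned.*

It is shown in [15, Section 5] that (3) allows one to compute the tangent cone $T(M,\bar x)$, the set of all limits of $(x_j-\bar x)/t_j$ with $x_j\in M$ and $t_j\downarrow0$. For instance, if a $C^2$ equation $g(x)=0$ is $1/2$-subregular in direction $u$, then

$$u\in T(M,\bar x)\iff g'(\bar x)u=0\ \text{ and }\ g''(\bar x)(u,u)\in\operatorname{Im}g'(\bar x). \tag{4}$$

This extension of the Lyusternik theorem produces feasible *sequences*. The classical theorem produces feasible *curves*, which are what the constraint qualification of Kuhn and Tucker [10] requires.

Known constructions of curves use either a nondegeneracy condition or analyticity. The first group includes the theory of 2-regularity (see [2, 3, 9]), the smooth feasible paths of Lewis, Nicolae and Tian [12], and Tougeron's implicit function theorem [20], in which the residual must be controlled by the maximal minors of the Jacobian. The second includes the curve selection lemma [14], Artin's approximation theorem [1], and Tougeron's theorem [21] that a formal solution of real analytic equations is the Taylor series of a $C^\infty$ solution.

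Under (3), however, the Jacobian may vanish at every solution, and $M$ may have infinitely many components near $\bar x$. For $C^\infty$ equations with a Hölder error bound, Thom [19] proved that smooth points are dense in $M$ (see also [6]), but this gives no curve through a prescribed singular point. For the particular system defining the roots of a monic polynomial, Parusiński and Rainer [16] determined the Sobolev regularity of continuous solutions.

Our main objective is to prove counterparts of Tougeron's theorem and of the curve selection lemma in which analyticity is replaced by an error bound of any order.

- If $g$ is $C^s$ and (2) holds around a $C^s$-bounded approximate solution with small residual $\varepsilon$, then this approximate solution can be made exact outside a set of measure at most $\varepsilon^\theta$, for some $\theta>0$. For $1\le k<s\gamma$ and $0<\mu<\gamma-k/s$, the correction can be taken of $C^k$ norm at most $\varepsilon^\mu$ (Corollary 6).
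- If $g$ is $C^\infty$, every formal solution along which (2) holds is realized by a $C^\infty$ mapping which solves (1) outside a flat set (Theorem 8).
- If $g$ is $C^\infty$ and (3) holds in a tangent direction $u\ne0$, then $u$ is the initial velocity of a $C^1$ arc which is feasible outside a flat set of times (Theorem 12 and Corollary 13).

The exceptional set is unavoidable. When $F$ is convex, entirely feasible arcs exist for $\gamma>1/2$ (Proposition 15). At the order $\gamma=1/2$ of (4) they need not exist, and no bound better than flatness is possible (Theorem 16). They can also be missing for a Hölder metrically *regular* system of two equations (Theorem 17).

The proof of the positive results borrows two ideas. One is Yomdin's method of replacing a smooth mapping by Taylor polynomials on small cubes and applying uniform semialgebraic bounds [22, 23]. The other is the exclusion of bad parameters at each step of a rapidly convergent iteration, as in KAM theory [17]. Since no linearized equation can be inverted here, the Newton step is replaced by a semialgebraic choice, and the error bound shows that the next step is possible.

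Section 2 contains the semialgebraic tools. The iteration is carried out in Section 3 and applied to formal solutions in Section 4. The final section treats curve selection, tangent vectors and optimality.

## 2 Approximation of semialgebraic mappings

Norms are Euclidean, and $|E|$ is the Lebesgue measure of $E$. A *cube* is compact, with edges parallel to the axes. The *$N$-grid* of a cube in $\mathbb R^p$ is its subdivision into $N^p$ congruent cubes. We write $\|\varphi\|_{C^s(K)}$ for the maximum of $\|\partial^\alpha\varphi(t)\|$ over $t\in K$ and $|\alpha|\le s$. The letter $C$ denotes constants which may change from line to line.

A family of sets $(E_a)$ is *semialgebraic* if $\{(a,t):t\in E_a\}$ is semialgebraic, and a family of mappings is semialgebraic if the family of their graphs is. By the Tarski–Seidenberg theorem, first-order definitions preserve these properties. We recall the following results from [4, Chapter 2] and [5]; for (iii), see [23, Corollary 5.7].

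**Fact 2** *Let $(E_a)$ be a semialgebraic family of subsets of $\mathbb R^p$.*

*(i) The number of connected components of $E_a$ is bounded independently of $a$.*

*(ii) There is a semialgebraic mapping $a\mapsto e(a)\in E_a$, defined whenever $E_a\neq\emptyset$.*

*(iii) If all $E_a$ lie in $[0,1]^p$, the boundary of $E_a$ meets at most $CN^{p-1}$ cubes of the $N$-grid, with $C$ independent of $a$ and $N$.*

*Moreover:*

*(iv) For every $l$, a semialgebraic mapping on $(0,1)^p$ is $C^l$ in a neighborhood of almost every point.*

*(v) A closed semialgebraic set is a finite union of sets $B=\{q_1\ge0,\dots,q_l\ge0\}$ with polynomials $q_i$. For such a set $B\neq\emptyset$ and a compact set $Z$, there are $C,\kappa>0$ with $d(z,B)\le C(\sum_i[-q_i(z)]_+)^\kappa$ on $Z$.*

*(vi) A semialgebraic function on $(0,1)$ which tends to $0$ along some sequence $t_j\downarrow0$ is $O(t^\mu)$ as $t\downarrow0$, for some $\mu>0$.*

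The next lemma makes no continuity assumption.

**Lemma 3** *Let $(w_a)$ be a semialgebraic family of mappings from $[0,1]^p$ to the closed unit ball of $\mathbb R^n$, and let $D\ge1$ be an integer. There is $C$ such that, for all $a$ and $N$, every cube of the $N$-grid, with at most $CN^{p-1/(D+1)}$ exceptions, admits a polynomial mapping $R$ of degree at most $D$ satisfying $\|w_a-R\|\le CN^{-D}$ on that cube.*

*Proof.* Set $\lambda=N^{1/(D+1)}$. Let $U$ be the set of points of $(0,1)^p$ near which $w_a$ is $C^{D+1}$. Let $V$ be the set of $t\in U$ at which every component $w$ of $w_a$ satisfies

$$|\partial^\alpha w(t)|\le\lambda^{|\alpha|}\quad\text{for all }|\alpha|\le D+1.$$

These sets form semialgebraic families in $(a,\lambda)$, and $U$ has full measure by Fact 2(iv).

If $t\in U\setminus V$, consider a violated inequality of least order. This order is positive, so $t$ belongs to one of the finitely many sets

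$$\{t\in U:\ |f(t)|\le\lambda^j,\ |\partial_if(t)|>\lambda^{j+1}\},$$

where $f$ is a partial derivative of order $j\le D$ of a component of $w_a$. By Fact 2(i), such a set meets each line parallel to the $i$-th axis in a bounded number of points and intervals. On each interval $\partial_if$ has constant sign, so the interval has length at most $2/\lambda$. Fubini's theorem gives $|[0,1]^p\setminus V|\le C/\lambda$.

A grid cube not contained in $V$ either misses $V$ or meets its boundary. There are at most $CN^p/\lambda$ cubes of the first kind and, by Fact 2(iii), at most $CN^{p-1}$ of the second. On each remaining cube the derivatives of order $D+1$ are bounded by $N$. A Taylor polynomial of degree $D$ therefore has error at most $CN\cdot N^{-D-1}$ there. □

## 3 Error bounds in smooth norms

In this section a cube $K\subset\mathbb R^p$ and the constants $\tau,\gamma$ in (2) are fixed. Note that every $S(t)$ is closed.

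### 3.1 One refinement step

**Lemma 4** *Let $g$ be $C^s$ with an integer $s\ge1$. Fix a compact convex set $Z\subset\mathbb R^p\times\mathbb R^n$, reals $L>0$, $0<b<s\gamma$, $0<\kappa<1$, and an integer $D\ge s/\kappa$. There are $\theta_*,r_*>0$, with $r_*^\kappa\le1/(8D)$, which have the following property.*

*Let $Q$ be a cube of side $r\le r_*$, let $0<\varepsilon\le r$, and let $P$ be a polynomial mapping of degree at most $D$ which is $L$-Lipschitz on $Q$. Suppose that*

$$W:=\{(t,x):t\in Q,\ \|x-P(t)\|\le\varepsilon\}\subset Z,$$

*that (2) holds on $W$, and that $d(P(t),S(t))\le\varepsilon$ on $Q$. Set $N=\lceil r^{-\kappa}\rceil$. Then each cube $Q'$ of the $N$-grid of $Q$, apart from a fraction at most $r^{\theta_*}$ of them, admits a polynomial mapping $P'$ of degree at most $D$ with*

$$\|P'(t)-P(t)\|\le2\varepsilon,\qquad d(P'(t),S(t))\le r^b\qquad\text{for all }t\in Q'. \tag{5}$$

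*Proof.* The diameter of $W$ is at most $Cr$. Hence the Taylor polynomial $\hat g$ of degree $s-1$ of $g$ at a point of $W$ satisfies $\|g-\hat g\|\le\eta:=C_1r^s$ on $W$, with $C_1$ independent of $Q,P,\varepsilon$. For $t\in Q$, consider the conditions

$$\|w\|\le1,\qquad d\big(\hat g(t,P(t)+\varepsilon w),\,F(P(t)+\varepsilon w)\big)\le\eta. \tag{6}$$

They have a solution $w$, because $S(t)$ meets the closed ball of radius $\varepsilon$ about $P(t)$.

Identify $Q$ affinely with $[0,1]^p$. Conditions (6) are semialgebraic jointly in $t$, $w$ and the following parameters: the position and side of $Q$, the coefficients of $P$ and $\hat g$, and the numbers $\varepsilon,\eta$. By Fact 2(ii), they have a solution $w(t)$ belonging to a single semialgebraic family of mappings, which depends only on $F,s,D$ and the dimensions. (Where (6) has no solution, define the member of the family to be $0$.)

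The point $x(t):=P(t)+\varepsilon w(t)$ satisfies $(t,x(t))\in W$ and $d(g(t,x(t)),F(x(t)))\le2\eta$. Therefore, by (2),

$$d(x(t),S(t))\le\tau(2\eta)^\gamma\le Cr^{s\gamma}.$$

By Lemma 3, on all grid cubes except a fraction at most $Cr^{\kappa/(D+1)}$, there is a polynomial mapping $R$ of degree at most $D$ with $\|w-R\|\le CN^{-D}\le Cr^s$. Put $P'=P+\varepsilon R$ and $\theta_*=\kappa/(2D+2)$. The conclusions follow when $r_*$ is sufficiently small. □

The mapping $P'$ has the same degree bound as $P$. Thus the step can be repeated without increasing the complexity of the semialgebraic sets involved.

### 3.2 Correction of approximate solutions

**Theorem 5** *Let $s,k$ be integers and $\beta$ a real with $1\le k<\beta<s\gamma$. Let $g$ be $C^s$ and let $\Lambda>0$. There are $\theta\in(0,1]$ and $\bar r>0$ with the following property.*

*Let $Q\subset K$ be a cube of side $r\le\bar r$, and let $\varphi:\mathbb R^p\to\mathbb R^n$ be $C^s$ with $\|\varphi\|_{C^s(K)}\le\Lambda$. Suppose that $d(\varphi(t),S(t))\le r^{s\gamma}$ on $Q$, and that (2) holds whenever $t\in Q$ and $\|x-\varphi(t)\|\le r^\beta$. Then there is a $C^k$ mapping $h:\mathbb R^p\to\mathbb R^n$, vanishing outside $Q$, such that*

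$$\|\partial^\alpha h\|\le r^{\beta-|\alpha|}\quad\text{for }|\alpha|\le k, \tag{7}$$

$$|\{t\in Q:\ \varphi(t)+h(t)\notin S(t)\}|\le r^\theta|Q|. \tag{8}$$

*If $g$ and $\varphi$ are $C^\infty$, then $h$ can be chosen $C^\infty$.*

*Proof.* Choose $b\in(\beta,s\gamma)$, then $\kappa\in(0,1)$ with

$$b-11\kappa k>\beta, \tag{9}$$

and put $D=\lceil s/\kappa\rceil$. Let $\theta_*,r_*$ be given by Lemma 4 for $Z=K\times\bar B(0,\Lambda+1)$ and $L=\sqrt p\,(\Lambda+1)$. We take $\bar r\le r_*$ and decrease it finitely many times below. Define

$$r_0=r,\qquad r_1=r(1-r^\kappa),\qquad N_j=\lceil r_j^{-\kappa}\rceil,\qquad r_{j+1}=\frac{r_j}{N_j}\Big(1-\frac1{N_j}\Big)\quad(j\ge1).$$

Since $r^\kappa\le1/8$, for $j\ge1$ one has

$$r_j\ge r_{j-1}^{1+2\kappa},\qquad r_{j+1}\le r_j^{1+\kappa}\le r_j/2,\qquad \frac{r_j}{2N_j^2}\ge r_j^{1+3\kappa}. \tag{10}$$

Set $\varepsilon_j=r_{j-1}^b$. By (9) and (10), $\varepsilon_j\le r_j$.

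We construct mappings $h_0,h_1,\dots$ vanishing outside $Q$, and finite families $\mathcal Q_1,\mathcal Q_2,\dots$ of disjoint cubes in $Q$ with decreasing unions, such that:

(a) the cubes of $\mathcal Q_j$ have side $r_j$, and on each of them $\varphi_j:=\varphi+h_0+\dots+h_{j-1}$ is a polynomial mapping of degree at most $D$ with $d(\varphi_j(t),S(t))\le\varepsilon_j$;

(b) $\|\partial^\alpha h_0\|\le Cr^{b-(1+11\kappa)|\alpha|}$ for $|\alpha|\le k$, and

$$\|\partial^\alpha h_j\|\le C_\alpha\,\varepsilon_j\,r_{j-1}^{-(1+11\kappa)|\alpha|}\quad\text{for all }j\ge1\text{ and all }\alpha, \tag{11}$$

where $C_\alpha$ depends only on $\alpha$ and $p$.

By (9) and (10), for small $\bar r$ the bounds in (b) imply

$$\sum_j\sup\|\partial^\alpha h_j\|\le\tfrac12r^{\beta-|\alpha|}\quad\text{for }|\alpha|\le k, \tag{12}$$

where the sum is over all terms constructed so far.

*First step.* Let $\mathcal Q_1$ consist of the cube of side $r_1$ concentric with $Q$. Let $P_1$ be the Taylor polynomial of degree $s-1$ of $\varphi$ at its center. Take a $C^\infty$ function $\chi$, equal to $1$ on this cube and supported in the interior of $Q$, with $|\partial^\alpha\chi|\le C_\alpha r^{-(1+\kappa)|\alpha|}$. Put $h_0=\chi(P_1-\varphi)$. Taylor's formula gives $\|\partial^\alpha h_0\|\le Cr^{s-(1+\kappa)|\alpha|}$ for $|\alpha|\le k$. On the inner cube,

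$$d(\varphi_1(t),S(t))\le r^{s\gamma}+Cr^s\le\varepsilon_1.$$

*Inductive step.* Suppose that $\mathcal Q_j$ and $h_0,\dots,h_{j-1}$ are constructed. By (12), $\varphi_j$ is $L$-Lipschitz on $Q$ and $\|\varphi_j-\varphi\|+\varepsilon_j\le r^\beta$. So Lemma 4 applies to each cube of $\mathcal Q_j$, with $P=\varphi_j$ and $\varepsilon=\varepsilon_j$.

For each nonexceptional grid cube $Q'$, let $Q''$ be the concentric cube of side $r_{j+1}$. These cubes $Q''$ form $\mathcal Q_{j+1}$. By (10), there is a $C^\infty$ function $\chi_{Q'}$, equal to $1$ on $Q''$ and supported in the interior of $Q'$, with $|\partial^\alpha\chi_{Q'}|\le C_\alpha r_j^{-(1+3\kappa)|\alpha|}$. Define

$$h_j=\sum_{Q'}\chi_{Q'}(P'-P).$$

Then (5) gives (a) for $j+1$. By Markov's inequality for polynomials and $r_j^\kappa\le1/(8D)$, on $Q'$ we have

$$\|\partial^\alpha(P'-P)\|\le2\varepsilon_j\,(2D^2N_j/r_j)^{|\alpha|}\le2\varepsilon_j\,r_j^{-(1+3\kappa)|\alpha|}.$$

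Since $(1+2\kappa)(1+3\kappa)\le1+11\kappa$, Leibniz's rule and (10) give (11).

*Passage to the limit.* By (12), the series $h=\sum_jh_j$ converges in $C^k$ and satisfies (7). If $t$ belongs to a cube of every $\mathcal Q_j$, then $d(\varphi_j(t),S(t))\to0$, whence $\varphi(t)+h(t)\in S(t)$. The proportion of $Q$ which has been removed is at most

$$pr^\kappa+\sum_{j\ge1}\big(r_j^{\theta_*}+pr_j^\kappa\big)\le Cr^{\min\{\theta_*,\kappa\}}. \tag{13}$$

This proves (8) with $\theta=\frac12\min\{\theta_*,\kappa\}$.

*The $C^\infty$ case.* We keep $\kappa$, and hence the numbers $r_j$, unchanged. For $i\ge1$, let $\theta_*^{(i)},r_*^{(i)}$ be the constants of Lemma 4 for

$$s^{(i)}=s+i\lceil1/\gamma\rceil,\qquad b^{(i)}=b+i,\qquad D^{(i)}=\lceil s^{(i)}/\kappa\rceil.$$

By (10), $r_j$ decreases doubly exponentially. Thus there are positive integers $j_1<j_2<\cdots$ such that

$$r_j\le r_*^{(i)}\quad\text{and}\quad r_j^{\theta_*^{(i)}}\le2^{-j}r^{\theta_*}\qquad\text{for all }j\ge j_i.$$

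For $j_i\le j<j_{i+1}$, perform the inductive step with $s^{(i)},b^{(i)},D^{(i)}$, and put $\varepsilon_{j+1}=r_j^{b+i}$. This is allowed because the degree bounds are nondecreasing. The numbers $\varepsilon_j$ only become smaller, and (11) holds with the same $C_\alpha$. Hence (12) remains valid, while (13) increases by at most $r^{\theta_*}$. Finally, $\varepsilon_j$ is now eventually smaller than any fixed power of $r_{j-1}$. By (11), the series $\sum_jh_j$ converges with all its derivatives. □

Consequently, the pointwise error bound gives an error bound in $C^k$ norms, once a small set of parameters is excluded.

**Corollary 6** *Let $g$ be $C^s$, let $k$ be an integer with $1\le k<s\gamma$, and let $0<\mu<\gamma-k/s$ and $\delta,\Lambda>0$. There are $\theta,\bar\varepsilon>0$ with the following property. Suppose that $\varphi$ is $C^s$ with $\|\varphi\|_{C^s(K)}\le\Lambda$, that (2) holds whenever $t\in K$ and $\|x-\varphi(t)\|\le\delta$, and that*

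$$d\big(g(t,\varphi(t)),F(\varphi(t))\big)\le\varepsilon\quad\text{on }K,\qquad 0<\varepsilon\le\bar\varepsilon.$$

*Then there is a $C^k$ mapping $\psi$ with*

$$\|\psi-\varphi\|_{C^k(K)}\le\varepsilon^\mu,\qquad|\{t\in K:\psi(t)\notin S(t)\}|\le\varepsilon^\theta.$$

*Proof.* Choose $\beta\in(k+s\mu,s\gamma)$ and put $r'=(\tau\varepsilon^\gamma)^{1/(s\gamma)}$. Divide $K$ into congruent cubes of side $r\in[r',2r']$. By (2), $d(\varphi(t),S(t))\le r^{s\gamma}$, so Theorem 5 applies to each cube when $\bar\varepsilon$ is small. The sum of the corrections has $C^k$ norm at most $r^{\beta-k}\le C\varepsilon^{(\beta-k)/s}\le\varepsilon^\mu$. The measure estimate follows from (8), with a new $\theta$. □

## 4 Realization of formal solutions

Let $A$ be a nonempty closed subset of the cube $K$. The basic case is $A=\{0\}$.

**Definition 7** *A function $e$ on $K$ is flat along $A$ if for every $k$ there is $C_k$ with $|e(t)|\le C_kd(t,A)^k$ on $K$. A measurable set $E\subset K$ is flat along $A$ if*

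$$|\{t\in E:d(t,A)\le r\}|=O(r^k)\quad\text{as }r\downarrow0,\text{ for every }k.$$

*A $C^\infty$ mapping $\varphi$ is a formal solution of (1) along $A$ if the function*

$$e(t):=d\big((\varphi(t),g(t,\varphi(t))),\operatorname{gph}F\big) \tag{14}$$

*is flat along $A$.*

For $C^\infty$ equations and $A=\{0\}$, this says exactly that the Taylor series of $g(t,\varphi(t))$ at $0$ vanishes. By Borel's theorem, every solution in formal power series is represented by such a $\varphi$.

**Theorem 8** *Let $g$ and $\varphi$ be $C^\infty$. Suppose that, for some $\gamma\in(0,1]$ and $\tau,\delta,\nu>0$, the error bound (2) holds whenever*

$$t\in K,\qquad d(t,A)\le\delta,\qquad\|x-\varphi(t)\|\le d(t,A)^\nu. \tag{15}$$

*Then the following statements are equivalent.*

*(i) $\varphi$ is a formal solution of (1) along $A$.*

*(ii) There is a $C^\infty$ mapping $\psi$, with the same Taylor series as $\varphi$ at every point of $A$, such that the set $E=\{t\in K:\psi(t)\notin S(t)\}$ is flat along $A$.*

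*Proof.* (i)⇒(ii). For $t$ near $A$, let $(x,y)\in\operatorname{gph}F$ realize the distance (14). Then $(t,x)$ satisfies (15), and $d(g(t,x),F(x))\le\|g(t,x)-y\|\le Ce(t)$. Hence

$$d(\varphi(t),S(t))\le e(t)+Ce(t)^\gamma=O(d(t,A)^l)\quad\text{for every }l. \tag{16}$$

In particular, $\varphi(t)\in S(t)$ on $A$.

Consider the maximal dyadic subcubes $Q$ of $K$ with $\operatorname{diam}Q\le d(Q,A)$. They cover $K\setminus A$ and have disjoint interiors. If $R$ is the side of such a cube, then

$$R\le d(t,A)\le4\sqrt p\,R\quad\text{on }Q.$$

Fix an integer $k\ge\nu$. Take $\beta=2k$, an integer $s>2k/\gamma$ and $\Lambda>\|\varphi\|_{C^s(K)}$, and let $\theta$ be given by Theorem 5. When $R<1$, divide $Q$ into congruent cubes of side

$$r\in\big[\tfrac12R^{k/\theta},\,R^{k/\theta}\big].$$

There is $R_k\in(0,1)$ such that Theorem 5 applies to all these cubes when $R\le R_k$. Indeed, (16) gives $d(\varphi(t),S(t))\le r^{s\gamma}$ for small $R$, and $r^\beta\le R^\nu\le d(t,A)^\nu$. Adding the corrections, we obtain a $C^\infty$ mapping $h_Q$, vanishing outside $Q$, with

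$$\|h_Q\|_{C^k(K)}\le R^k,\qquad|\{t\in Q:\varphi(t)+h_Q(t)\notin S(t)\}|\le R^k|Q|. \tag{17}$$

We may assume that $R_k$ decreases strictly to $0$. Use the index $k$ for the cubes with $R_{k+1}<R\le R_k$, and put $h_Q=0$ on the finitely many larger cubes. The cubes have disjoint interiors, so by (17) the series $h=\sum_Qh_Q$ converges uniformly with all its derivatives. Each term vanishes near $A$, and therefore all derivatives of $h$ vanish on $A$.

Set $\psi=\varphi+h$. A point of $E$ at distance at most $\rho\le R_k$ from $A$ lies in a cube of side at most $\rho$. By (17), these points have total measure at most $\rho^k|K|$.

(ii)⇒(i). Fix $k\ge1$, and let $t\in K$ and $\rho>0$ satisfy $d(t,A)\le\rho$. For small $\rho$, the set $K\cap B(t,\rho^k)$ has measure at least $\rho^{kp}/C$ and lies within $2\rho$ of $A$. So it contains a point $t'\notin E$. The point $(\psi(t'),g(t',\psi(t')))$ belongs to $\operatorname{gph}F$ and is within $C\rho^k$ of $(\varphi(t),g(t,\varphi(t)))$. Thus $e$ is flat along $A$. □

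**Example 9** Let $g(t,\cdot)$ be a monic polynomial of degree $q$ on $\mathbb C$ whose coefficients are $C^\infty$ in $t$. Factorization gives (2) with $F=\{0\}$ and $\gamma=1/q$. Hence every formal root is the Taylor series of a $C^\infty$ function which is a root outside a flat set. This set may be necessary. If $a$ is flat at $0\in\mathbb R$ and has simple zeros accumulating at $0$, then $z^3=a(t)$ has the formal root $0$, but no differentiable root near $0$.

## 5 Applications: Feasible arcs and tangent vectors

We return to $G=g-F$ and $M=G^{-1}(0)$, where $g:\mathbb R^n\to\mathbb R^m$ does not depend on a parameter. For simplicity, the reference point is $\bar x=0\in M$.

### 5.1 A curve selection lemma

The first step replaces a feasible sequence by one which approaches its limiting direction at a polynomial rate.

**Lemma 10** *Let $G$ be metrically $\gamma$-subregular at $(0,0)$ in a unit direction $u$. Let $\nu\ge1$ and $s$ be integers with $s\gamma>\nu$, and let $g$ and the real functions $f_1,\dots,f_l$ $(l\ge0)$ be $C^s$. Suppose that*

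$$x_j\in M\setminus\{0\},\quad x_j\to0,\quad\frac{x_j}{\|x_j\|}\to u,\quad f_i(x_j)\ge\|x_j\|^\nu\ \ (i=1,\dots,l). \tag{18}$$

*Then there is $\mu>0$ such that, for every small $t>0$, some $z(t)\in M$ satisfies*

$$\|z(t)-tu\|\le t^{1+\mu},\qquad f_i(z(t))\ge t^\nu/4\ \ (i=1,\dots,l).$$

*Proof.* Let $\hat g,\hat f_i$ be the Taylor polynomials of degree $s-1$ at $0$, with errors at most $C_1\|x\|^s$ near $0$. Since $s>\nu$, the semialgebraic set

$$\Sigma=\{x:\ d(\hat g(x),F(x))\le C_1\|x\|^s,\ \ \hat f_i(x)\ge\|x\|^\nu/2\ \text{ for all }i\}$$

contains $x_j$ for large $j$. The function $d(tu,\Sigma)/t$ is semialgebraic and tends to $0$ along $t=\|x_j\|$. By Fact 2(vi), there are $\mu'>0$ and points $x(t)\in\Sigma$ with $x(t)=tu+O(t^{1+\mu'})$.

For small $t$, inequality (3) applies to $x(t)$, and $d(0,G(x(t)))=O(t^s)$. So there is $z(t)\in M$ with $\|z(t)-x(t)\|=O(t^{s\gamma})$. As $s\gamma>\nu$, the conclusion holds for any positive $\mu<\min\{\mu',s\gamma-1\}$. □

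We also need the curve selection lemma for formal power series. A series in $\mathbb R[[t]]$ is called *positive* if it is nonzero and its first nonzero coefficient is positive.

**Fact 11** ([11]; see also [18, Chapter IV]) *Let $\mathfrak p$ be a prime ideal of $\mathbb R[[x_1,\dots,x_n]]$ whose quotient is equipped with a total order compatible with its ring structure. Let $\hat f_1,\dots,\hat f_l$ be series with positive classes. Then there is $\hat c\in(t\mathbb R[[t]])^n$ such that $\hat f(\hat c)=0$ for all $\hat f\in\mathfrak p$ and each $\hat f_i(\hat c)$ is positive.*

**Theorem 12** *Let $g,f_1,\dots,f_l$ $(l\ge0)$ be $C^\infty$. Suppose that $G$ is metrically $\gamma$-subregular at $(0,0)$ in a unit direction $u$, for some $\gamma\in(0,1]$, and that (18) holds for some sequence and some integer $\nu\ge1$. Then there are an integer $N\ge1$ and a $C^\infty$ curve $c:[0,\delta]\to\mathbb R^n$, $\delta>0$, such that:*

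*(i) $c(t)=t^Nu+O(t^{N+1})$;*

*(ii) $f_i(c(t))>0$ for $0<t\le\delta$ and $i=1,\dots,l$;*

*(iii) the set $\{t:c(t)\notin M\}$ is flat at $0$.*

*Proof.* Apply Lemma 10 with a sufficiently large $s$, and set $z_j=z(1/j)$. Take an integer $L\ge1/\mu$ and add to the list of the $f_i$ the two polynomials

$$\langle u,x\rangle,\qquad\langle u,x\rangle^{2L+1}-\|x-\langle u,x\rangle u\|^{2L}. \tag{19}$$

For large $j$, every function of the enlarged list is bounded below at $z_j$ by a fixed power of $\|z_j\|$. By Fact 2(v), after passing to a subsequence, all points $(z_j,g(z_j))$ belong to one set

$$B=\{q_1\ge0,\dots,q_{l'}\ge0\}\subset\operatorname{gph}F.$$

Fix a free ultrafilter on the indices $j$, to which "almost all" will refer. Given a formal series $\hat f$, choose a $C^\infty$ function $f$ having this Taylor series at $0$. Put $\hat f\in\mathfrak p$ if, for every $k$, one has $|f(z_j)|\le\|z_j\|^k$ for almost all $j$. Call $\hat f$ positive if, for some $k$, one has $f(z_j)\ge\|z_j\|^k$ for almost all $j$.

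These definitions do not depend on $f$. Exactly one of the following holds: $\hat f\in\mathfrak p$, $\hat f$ is positive, or $-\hat f$ is positive. The set $\mathfrak p$ is a proper ideal. Positive series are closed under sums, products and addition of elements of $\mathfrak p$. Consequently $\mathfrak p$ is prime and its quotient is totally ordered.

The Taylor series of each $f_i$ is positive, and that of each $q_i(x,g(x))$ is positive or belongs to $\mathfrak p$. Apply Fact 11 to all the positive series in this finite list. Let $\varphi$ be a $C^\infty$ curve whose Taylor series is the resulting $\hat c$.

The first polynomial in (19) shows that $\langle u,\varphi(t)\rangle=at^N+O(t^{N+1})$ with $a>0$ and $N\ge1$. The second shows that the component of $\varphi$ orthogonal to $u$ vanishes to order greater than $N$. After a positive rescaling of $t$, we have $\varphi(t)=t^Nu+O(t^{N+1})$.

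Each function $q_i(\varphi(t),g(\varphi(t)))$ is either flat at $0$ or positive for small $t>0$. By Fact 2(v), $\varphi$ is a formal solution along $A=\{0\}$ on a small interval $K=[0,\delta]$. If $\delta$ is small enough, all points within distance $t^{N+1}$ of $\varphi(t)$, $t\in K$, lie in the region where (3) holds.

Theorem 8, applied with $S(t)\equiv M$, now gives a $C^\infty$ curve $c$ which satisfies (iii) and has the Taylor series of $\varphi$. This series gives (i) and, after decreasing $\delta$, also (ii). □

The functions $f_i$ can express descent. For example, if a $C^\infty$ objective $f$ satisfies $f(x_j)\le f(0)-\|x_j\|^\nu$ along the feasible sequence, the choice $f_1=f(0)-f$ gives a curve on which $f(c(t))<f(0)$ for $t>0$.

For tangent vectors we obtain the following statement, which includes data of finite smoothness.

**Corollary 13** *Let $G$ be metrically $\gamma$-subregular at $(0,0)$ in a direction $u\neq0$, and let $g$ be $C^s$ with $s\gamma>1$. Then $u\in T(M,0)$ if and only if there are $\theta>0$ and a $C^1$ arc $c:[0,\delta]\to\mathbb R^n$ with $c(0)=0$, $c'(0)=u$ and*

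$$|\{t\in[0,r]:c(t)\notin M\}|=O(r^{1+\theta})\quad\text{as }r\downarrow0. \tag{20}$$

*If $g$ is $C^\infty$, the arc can be chosen so that (20) holds for every $\theta>0$.*

*Proof.* An arc satisfying (20) is feasible at a sequence of times decreasing to $0$, so $u$ is tangent.

Conversely, let $u\in T(M,0)$, and assume without loss of generality that $\|u\|=1$. Lemma 10, with $l=0$ and $\nu=1$, gives $d(tu,M)\le t^{1+\mu}$ for small $t>0$. Inequality (3) persists, on a smaller neighborhood, when $\gamma$ is decreased. We may thus suppose $1<s\gamma<1+\mu$.

For large $j$, apply Theorem 5 on $Q=[2^{-j},2^{1-j}]$, with $S(t)\equiv M$, $\varphi(t)=tu$, $k=1$ and $1<\beta<s\gamma$. By (7), the sum $h$ of the corrections is $C^1$ and $h(0)=h'(0)=0$. By (8), the arc $c=\varphi+h$ satisfies (20).

If $g$ is $C^\infty$, take the curve of Theorem 12 and use $t\mapsto c(t^{1/N})$. This arc is $C^1$, because $c'(t)=Nt^{N-1}u+O(t^N)$. Its set of infeasible times is the image of a flat set under $t\mapsto t^N$, and is again flat. □

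In particular, for a $C^3$ equation which is $1/2$-subregular in direction $u\neq0$, the second-order conditions in (4) hold exactly when $u$ is the initial velocity of a $C^1$ arc satisfying (20).

**Remark 14** Convexity of $F$ cannot replace semialgebraicity. Let $M_0=\{0\}\cup\{1/j:j\ge1\}$, and let $\Omega$ be the convex hull of $\{(y,y^2):y\in M_0\}$. For fixed $x$, the affine function $(y_1,y_2)\mapsto y_2-2xy_1+x^2$ vanishes at $(x,x^2)$ and is at least $d(x,M_0)^2$ on $\Omega$. So the system $(x,x^2)\in\Omega$ has solution set $M_0$ and is $1/2$-subregular, while (20) is impossible for the tangent vector $u=1$. Note also that Corollary 13 does not cover the borderline case $s\gamma=1$.

### 5.2 Optimality of the exceptional set

Above the order $1/2$, the classical construction of paths by repeated insertion of midpoints gives entirely feasible arcs for smooth-convex systems. Related path constructions can be found in [12].

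**Proposition 15** *Suppose in addition that $\operatorname{gph}F$ is convex and that $g$ is $C^2$. If $G$ is metrically $\gamma$-subregular at $(0,0)$ in a unit direction $u\in T(M,0)$, with $\gamma>1/2$, then there is a Lipschitz arc $c:[0,\delta]\to M$ with $c(t)=tu+o(t)$.*

*Proof.* Let $V$ be the region in (3), and put $a=2\gamma-1>0$. If $x,x'\in M$ are near $0$ and $z$ is their midpoint, then $(g(x)+g(x'))/2\in F(z)$. Hence $d(0,G(z))\le C\|x-x'\|^2$, and

$$d(z,M)\le C\|x-x'\|^{1+a}\quad\text{provided }z\in V.$$

Lemma 10 gives points $z_j=2^{-j}u+o(2^{-j})$ of $M$. Parametrize the segment from $z_{j+1}$ to $z_j$ affinely by $[2^{-j-1},2^{-j}]$. Repeatedly bisect all parameter intervals, taking as each new vertex a point of $M$ nearest to the midpoint of the corresponding edge. As long as the midpoints lie in $V$, the largest edge lengths satisfy

$$\ell_0\le2^{-j},\qquad\ell_{i+1}\le\tfrac12\ell_i(1+C\ell_i^a).$$

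For large $j$ this gives first $\ell_i\le(3/4)^i\ell_0$, and then $\ell_i\le2^{1-i}\ell_0$. All the polygons thus stay within $O(2^{-j(1+a)})$ of the initial segment, so by induction they do lie in $V$. They converge uniformly to a $4$-Lipschitz arc in $M$. Joining these arcs and setting $c(0)=0$ completes the proof. □

The next theorem shows that $1/2$ is the exact threshold in Proposition 15, and that flatness is the best possible conclusion in Corollary 13.

**Theorem 16** *Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing and flat at $0$. There is a $C^\infty$ mapping $g:\mathbb R^4\to\mathbb R^5$, metrically $1/2$-subregular at $(0,0)$, whose zero set $M$ has the following properties, where $u=(1,0,0,0)$.*

*(i) $T(M,0)=\mathbb Ru$.*

*(ii) Every continuous curve in $M$ starting at $0$ is constant.*

*(iii) Every $C^1$ curve with $c(0)=0$ and $c'(0)=u$ satisfies $|\{\lambda\in[0,r]:c(\lambda)\notin M\}|\ge\omega(r)$ for all small $r>0$.*

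*Proof.* Take a nonnegative $C^\infty$ function $\chi$, supported in $[1/4,2]$ and equal to $1$ on $[1/2,1]$. Set

$$a(t)=\sum_{j\ge2}\big(2^{3j+3}\omega(2^{2-j})+2^{-j^2}\big)\chi(2^j|t|).$$

This function is $C^\infty$ and flat at $0$, and $a(t)>\omega(4|t|)/|t|^3$ for $0<|t|\le1/4$. Let $\sigma(t)=\sin(1/t)$ for $t\ne0$, and $\sigma(0)=0$. Then $a\sigma$ is $C^\infty$. Writing $a,\sigma$ for $a(t),\sigma(t)$, define

$$g(t,x,y,z)=\big(x^2-a^2,\ (x-a)z,\ (x+a)y,\ y^2-z^2-a(\sigma+x),\ 2yz\big).$$

Put $\zeta=y+iz$, and $h_e=e\sigma-a$ for $e=\pm1$. The last two components of $g$ form the complex number $\zeta^2-a(\sigma+x)$. The origin is the only zero with $t=0$. For $0<|t|\le1/4$, the zeros are the points satisfying

$$x=-ea,\qquad h_e\ge0,\qquad\zeta^2=eah_e\qquad\text{for some }e=\pm1. \tag{21}$$

Such points exist exactly when $|\sigma(t)|\ge a(t)$, and they satisfy $|x|+|\zeta|=O(a^{1/2})$. This proves (i). There are no zeros with $t=\pm1/(j\pi)$, $j\ge2$, which proves (ii).

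For (iii), let $r$ be small and take a zero $t_0\in[0.3r,0.4r]$ of $\sigma$. On $[r/4,r/2]$ we have $a>8\omega(r)/r^3$ and $|\sigma'|\le16/r^2$. So $|\sigma|<a$ on the interval of length $\omega(r)/r$ centered at $t_0$. The first coordinate of $c$ has derivative in $[1/2,2]$ on $[0,r]$. It therefore spends a time at least $\omega(r)/(2r)\ge\omega(r)$ in this interval.

It remains to prove subregularity. Fix a point near the origin and set $\rho=\|g(t,x,y,z)\|^{1/2}$. If $t=0$, the point is within $2\rho$ of $0$. For $t\ne0$, we claim that some $e=\pm1$ satisfies

$$|x+ea|\le3\rho,\qquad|\zeta^2-eah_e|\le4\rho^2,\qquad h_e\ge-3\rho,\qquad ah_e\ge-3\rho^2. \tag{22}$$

Note that $|\zeta^2-eah_e|\le\rho^2+a|x+ea|$ for both signs.

If $a\le\rho$, choose $e$ with $e\sigma\ge0$. Then $|x|\le\sqrt2\rho$ and $h_e\ge-a$, and (22) follows.

If $a>\rho$, choose $e$ with $ex\le0$, so that $|x-ea|\ge a$. The first component of $g$ gives $|x+ea|\le\rho^2/a$, whence $|\zeta^2-eah_e|\le2\rho^2$. The second component gives $|z|\le\rho$ if $e=1$, and the third gives $|y|\le\rho$ if $e=-1$. In either case $\operatorname{Re}(e\zeta^2)\ge-\rho^2$. Thus $ah_e\ge-3\rho^2$, and (22) follows again.

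Suppose now that $h_e(t)\ge0$. One of the square roots of $eah_e$ is within $2\rho$ of $\zeta$. By (21), the distance to $M$ is at most $5\rho$.

Suppose instead that $h_e(t)<0$. Then (22) gives $|\zeta|\le3\rho$ and $|\sigma(t)|\le a+3\rho<1/2$. Consider the component of $\{|\sigma|\le1/2\}$ containing $t$. Near the origin, on this interval we have $|\sigma'|\ge2$, $|a'|\le1$ and $a\le1/4$. Hence $|h_e'|\ge1$ there, and $h_e$ is positive at one endpoint. It has a zero $t'$ with $|t'-t|\le3\rho$. The point $(t',-ea(t'),0,0)$ belongs to $M$ and lies within $12\rho$ of the given point. □

Recall that a mapping $g$ with $g(0)=0$ is *metrically $\gamma$-regular* at $(0,0)$ if, for some $\tau>0$,

$$d(v,g^{-1}(w))\le\tau\|g(v)-w\|^\gamma\quad\text{for all }(v,w)\text{ near }(0,0).$$

Even this uniform estimate does not remove the exceptional set.

**Theorem 17** *There is a $C^\infty$ mapping $g:\mathbb R^4\to\mathbb R^2$, metrically $1/8$-regular at $(0,0)$, whose zero set $M$ has a plane as its tangent cone at $0$, while all continuous curves in $M\cap B(0,1)$ starting at $0$ are contained in one line.*

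*Proof.* Let $a(t)=e^{-1/t^2}$ with $a(0)=0$, and let $\sigma$ be as above. Identifying $\mathbb R^2$ with $\mathbb C$, define

$$\zeta=y^2+xz-a^2(x-\sigma)^2+a^4+iz,\qquad g(t,x,y,z)=\zeta^2.$$

This mapping is $C^\infty$, and

$$M=\big\{(t,x,y,z):\ z=0,\ \ y^2=a^2\big((x-\sigma)^2-a^2\big)\big\}.$$

Near $0$, points of $M$ satisfy $|y|\le2a$. Conversely, any pair $(t,x)$ can be completed to a point of $M$ after changing $x$ by at most $a(t)$. Since $a$ is flat, $T(M,0)$ is the plane $\{y=z=0\}$.

Suppose that a continuous curve in $M\cap B(0,1)$ starts at $0$ and leaves the hyperplane $\{t=0\}$. Along a subarc on which $t\ne0$, the function $\sigma(t)$ takes both values $\pm1$. As $|x|<1$, we have $x=\sigma(t)$ at some point of this subarc. There $y^2=-a^4<0$, which is impossible. So the curve stays in $M\cap\{t=0\}$, which is the $x$-axis.

We prove regularity with $t$ kept fixed. Let $(t,x,y,z)$ and $w\in\mathbb C$ be near the origin, with

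$$|x|\le1,\qquad 0<\delta:=|w-\zeta^2|^{1/8}\le1.$$

Choose a square root $\xi+iz'$ of $w$ within distance $\delta^4$ of $\zeta$, and put

$$q(x')=\xi-x'z'+a^2(x'-\sigma)^2-a^4.$$

Whenever $q(x')\ge0$, the points $(t,x',\pm\sqrt{q(x')},z')$ belong to $g^{-1}(w)$. Moreover, $|q(x)-y^2|\le2\delta^4$.

If $q(x)\ge0$, the choice $x'=x$ gives a solution within $C\delta^2$. Otherwise $-2\delta^4\le q(x)<0$ and $y^2\le2\delta^4$. If $q$ then vanishes somewhere on $[x-\delta,x+\delta]$, we obtain a solution within $C\delta$.

In the remaining case, $q(x\pm\delta)<0$. Since $q$ is quadratic with leading coefficient $a^2$, this implies

$$|q'(x)|\,\delta+a^2\delta^2<2\delta^4.$$

Thus $a^2<2\delta^2$ and $|q'(x)|<2\delta^3$. The identity $q'(x)=-z'+2a^2(x-\sigma)$ gives $|z'|\le10\delta^2$, and the definition of $q(x)$ then gives $|\xi|\le C\delta^2$.

Choose $x'\in\{x-a,x+a\}$ with $|x'-\sigma|\ge a$, and a sign $e$ with $e(\xi-x'z')\ge0$. The number

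$$e(\xi-x'z')+a^2(x'-\sigma)^2-a^4$$

belongs to $[0,C\delta^2]$; let $y'$ be its square root. At the point $(t,x',y',ez')$, the value of $\zeta$ is $e(\xi+iz')$. This point therefore belongs to $g^{-1}(w)$, and it lies within $C\delta$ of $(t,x,y,z)$. □

Since $t$ was not changed in this proof, the same example can be read as a parametric system (1). It satisfies (2) uniformly in the parameter and has the formal solution $\varphi=0$, yet no continuous solution passes through the origin. Whether metric regularity of order exactly $1/2$ forces feasible arcs for systems of $C^\infty$ equations is not decided here.
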